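# The Limit of Occam's Razor for SSL: An Exchange Rate Between Branches and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning (SSL) extracts what different views of an instance have in common. Siamese methods compare views within a training step. Parametric instance discrimination methods such as DIET process one view per step, and instead keep a head with one row per instance. We determine the exchange rate between these two resources. Consider a Gaussian model with $k$ content directions in $D$ dimensions and correlation $\rho$ between views. The best learner with $V$ branches and $R$ bits of memory per instance and content direction has asymptotic statistical efficiency
$$1-\frac{4^{-R}}{1+(V-1)\rho},$$
up to an error that vanishes with $k/D$. The lower bound on the risk covers every loss, architecture and optimizer. We also show that (1) alternating minimization of the squared DIET loss is minimax optimal up to constants; (2) in general smooth models with overlapping augmentations, what a single branch gains from instance indices is bounded by memory times epochs; and (3) on some problems, a single branch can match one Siamese epoch only if memory times epochs is nearly the size of the whole dataset.

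## 1 Introduction

Most SSL methods pass several augmented views of an instance through a network at once (Chen et al., 2020). Gan et al. (2025) asked which parts of this pipeline are essential. Their method, DIET, keeps one branch and trains it to predict the index of the instance. They showed that, in idealized settings, it has the same minimizers as InfoNCE, and that its squared-loss version has the same minimizers as the spectral contrastive loss (HaoChen et al., 2021).

Two costs remain in their work. The classifier head grows linearly with the dataset: their scaled variant, s-DIET, moves the head to disk but does not shrink it. Training also takes thousands of epochs, and they leave faster convergence as an open direction. Could a better single-branch method avoid these costs?

A comparison of minimizers cannot answer this, since it ignores what an algorithm must remember in order to reach them. We therefore study all algorithms with a given number of branches, epochs and bits. Our **contributions** are:

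- We prove a finite-sample lower bound for all such algorithms, and derive the exchange rate between branches and memory (§ 4.1, § 4.2);
- We extend the need for memory to general nonlinear augmentations (§ 4.3);
- We show that the slow convergence of single-branch methods cannot be removed in general (§ 4.4);
- We show that a version of DIET attains the lower bound, which gives the minimax risk across memory budgets up to logarithmic factors (§ 5).

## 2 Background: Why a Single Branch Needs Memory

**Two ways to compare views.** A single-branch learner meets two views of an instance only in different epochs. Existing methods bridge this gap with a head or a memory bank (Wu et al., 2018; Cao & Wu, 2024). Experiments suggest that a second view can replace the bank (Wu et al., 2020). To our knowledge, no earlier result shows that one of the two is necessary.

**Epochs as communicating parties.** The state of a learner is a message from one epoch to the next. The closest earlier results therefore concern estimating correlations with limited communication. Hadar et al. (2019) found the optimal constant for one scalar correlation, two parties and unlimited samples. Rahmani et al. (2025) treated covariance matrices up to logarithmic factors. Our problem has one party per epoch, and it cannot be reduced to two parties by merging epochs: a party holding two epochs can learn the representation alone. Appx. B discusses further work and credits the techniques we use.

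## 3 Branches, Memory and Epochs: a Model of SSL

**Data.** We use a Gaussian version of the content–style model (von Kügelgen et al., 2021). Let $D\ge 2k$ and $0<\rho<1$. An unknown matrix $U\in\mathbb R^{D\times k}$ has orthonormal columns. Each of $N$ instances has an independent latent $z_i\sim\mathcal N(0,I_k)$. A view of instance $i$ is
$$x=\sqrt\rho\,Uz_i+\xi,\qquad \xi\sim\mathcal N(0,I_D-\rho UU^\top),\tag{1}$$
with fresh noise each time. The content $U^\top x$ has correlation $\rho$ across views, and the remaining style coordinates are resampled. Each view has law $\mathcal N(0,I_D)$, so $U$ can only be learned by comparing views.

**Definition 1.** *A learner with $V$ branches, $M\ge1$ bits and $T$ epochs has states $S_0,\dots,S_T$ in a set of size $2^M$, with $S_0$ fixed. In epoch $t$ it receives $X_t$, which consists of $V$ fresh views of every instance together with their indices, and sets $S_t=F_t(S_{t-1},X_t)$. Its output is a function of $S_T$. All maps are measurable and may depend on an independent random seed. The learner is* streaming *if it obeys the memory bound after every instance, for every order of arrival.*

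The state includes weights, optimizer moments, teacher networks, heads and memory banks, wherever they are stored. Batch size and computation are unrestricted. The augmentation is a black box, so producing another view counts as using another branch.

**Risk.** The learner outputs a square-integrable encoder $f:\mathbb R^D\to\mathbb R^k$, possibly nonlinear. We evaluate it by a linear probe for the content:
$$\operatorname{risk}(f)=\frac{D}{k(D-k)}\min_{g\text{ affine}}\mathbb E_x\|U^\top x-g(f(x))\|^2 .$$
A random linear encoder has expected risk $1$, and every encoder has risk at most $2$. Let $\mathcal R^*$ be the infimum over learners of the worst-case expected risk over $U$. We measure memory in bits per entry of an $N\times k$ head, $R=M/(Nk)$.

## 4 Theoretical analysis

### 4.1 A Lower Bound for Every Learner

The Fisher information that $s$ views of an instance carry about a rotation of one content direction towards one style direction is
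$$\iota(s)=\frac{s(s-1)\rho^2}{(1-\rho)(1+(s-1)\rho)}.$$
In particular, $\iota(1)=0$. Set
$$\tau=\frac{k}{D-k},\qquad c_\tau=(1+\tau)\big(1+\tau\ln(1+1/\tau)\big).$$
Then $c_\tau<3.4$, and $c_\tau\to1$ as $k/D\to0$.

**Theorem 1.** *Let $q=\min\{1,\,c_\tau(1-4^{-R})\}$. For all $N,T,V,M$,*
$$\mathcal R^*\ge\frac{D}{2D+\mathcal I},\qquad \mathcal I=N\big[(1-q)\,T\iota(V)+q\,\iota(TV)\big].$$

The proof is in Appx. A.2. The term $T\iota(V)$ is the information available within epochs. The term $\iota(TV)$ is the information in all views together. Memory determines the weight $q$ between them.

For one branch, $q\le\min\{1,5R\}$ gives $\mathcal I\le5\min\{N,M/k\}\,\iota(T)$. Thus **a single-branch learner with $M$ bits can benefit from only $O(M/k)$ instances' worth of data**, however large the dataset is.

### 4.2 The Exchange Rate

Define the efficiency
$$\operatorname{Eff}=\frac{D(1-\rho)}{\rho\,NTV\,\mathcal R^*}.$$
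This compares learners at an equal total number of views. The next theorem shows that the normalization gives efficiency $1$ when memory is plentiful.

**Theorem 2.** *Fix $D,k,\rho,V$ and $R>0$. Let $M=\lfloor RNk\rfloor$ and*
$$\eta=1-\frac{4^{-R}}{1+(V-1)\rho}.$$
*Then*
$$\eta\le\liminf_{T\to\infty}\liminf_{N\to\infty}\operatorname{Eff}\le\limsup_{T\to\infty}\limsup_{N\to\infty}\operatorname{Eff}\le\min\{1,\ \eta+c_\tau-1\}.$$

The proof is in Appx. A.3. The two sides agree as $k/D\to0$. In that limit:

(i) **One of the two resources is necessary.** With one branch, efficiency tends to zero with $R$.

(ii) **Few bits suffice.** With one branch, one, two and four bits per head entry give efficiencies of 75%, 93.75% and over 99.6%.

(iii) **Branches convert into bits.** Having $V$ branches is worth exactly $\frac12\log_2(1+(V-1)\rho)$ additional bits per head entry. The second branch is worth less than half a bit.

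The learner that attains $\eta$ stores a coded head and handles instances in fixed blocks. We treat an ordinary head in § 5.

### 4.3 General Augmentations

The need for memory does not depend on Gaussian data or linear features. Let latents and views take values in arbitrary finite sets. Latents are drawn independently from a fixed law $\pi$. Views are drawn from a kernel $A_\theta(x|z)$ that is continuously differentiable in a vector parameter $\theta$. Let $p_\theta(x)>0$ be the marginal law of a view, and let $J_1$ be its Fisher information matrix.

**Theorem 3.** *Suppose that at $\theta$, for some $c_0\in(0,1)$ and $\gamma>0$ and all $x,z$,*
$$A_\theta(x|z)\ge c_0\,p_\theta(x),\qquad\|\nabla A_\theta(x|z)-\nabla p_\theta(x)\|\le\gamma\,p_\theta(x).$$
*Then the Fisher information matrix $J$ of the output of any single-branch learner satisfies*
$$J\preceq\frac{2NT}{c_0}J_1+K,\qquad K\succeq0,\qquad\operatorname{tr}K\le\frac{60\gamma^2}{c_0^2}\,MT .$$

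The proof is in Appx. A.4. Up to its constant, the first term is the information in independent views without indices. The second term bounds what the indices add, and it does not depend on $N$. In contrast, a two-branch learner can count the pairs it sees in one epoch. For a fixed model, this retains the full information of $N$ pairs in $O(\log N)$ bits.

### 4.4 Slow Convergence Can Be Unavoidable

A narrow head may be insufficient when the learner must search among almost equally stable features. Let $z_i\sim\mathcal N(0,I_D)$, and let a view have coordinates $r_jz_{ij}+\sqrt{1-r_j^2}\,\xi_j$ with fresh standard Gaussian noise. Every $r_j$ equals $1/2$, except that $r_{j^*}=(1+\delta)/2$ for one unknown $j^*$. A learner *succeeds* if, for every $j^*$, it outputs $j^*$ with probability at least $3/4$.

**Theorem 4.** *Let $D\ge4$, $0<\delta\le1/2$ and $N=\lceil C\delta^{-2}\ln D\rceil$ for a large absolute constant $C$.*

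- *A two-branch streaming learner succeeds in one epoch with $O(D\log N)$ bits.*
- *Every successful single-branch learner has $MT\ge D/(576\,\delta^2)=\Omega(ND/\log D)$.*
- *If $M\ge CD\log N$, a single-branch learner succeeds in $O(1+ND/M)$ epochs.*

The proof is in Appx. A.5. If the state is dominated by a head of width $p$ with $b$-bit entries, then $\Omega(D/(pb\log D))$ epochs are necessary, whatever the loss or optimizer.

## 5 Attaining the Limit with DIET

We return to model (1). Take a linear encoder $W\in\mathbb R^{D\times p}$ and a head $H\in\mathbb R^{n\times p}$ for the first $n$ instances. Using the identity covariance of the views, the MSE-DIET loss of Gan et al. (2025) becomes, up to a constant,
$$\tfrac12\|HW^\top\|_F^2-\tfrac1n\textstyle\sum_i h_i^\top W^\top\bar x_i,$$
where $\bar x_i$ is the mean view of instance $i$. For orthonormal $W$, the optimal rows $h_i$ are proportional to $W^\top\bar x_i$. For full-rank $H$, the optimal $W$ has the column space of $\sum_i\bar x_ih_i^\top$.

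**Alternating DIET.** Start from a uniformly random orthonormal $W$. A round has two phases of $T'$ epochs each.

1. Reset $H$ to zero. For each view $x$ of an instance $i\le n$, add $W^\top x$ to $h_i$.
2. Reset $G\in\mathbb R^{D\times p}$ to zero. For each view $x$ of an instance $i\le n$, add $xh_i^\top$ to $G$.

After the round, replace $W$ by an orthonormal matrix whose column space contains that of $G$. Run $L=\lceil\log_2D\rceil$ rounds with $T'=\lfloor T/(4L)\rfloor$, and a last round with $T'=\lfloor T/4\rfloor$. Output the projection on the top $k$ left singular vectors of the last $G$.

**A headless counterpart.** If $V\ge2$, let a round last $T'$ epochs. For each arriving instance, form the sums $y,y'$ of two disjoint sets of $\lfloor V/2\rfloor$ views, and add $y'(W^\top y)^\top$ to $G$. Everything else is unchanged.

Write $\kappa=\lceil\log_2(NTVD)\rceil$. From here on, $C$ and $c$ denote absolute constants.

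**Theorem 5.** *Let $\rho\le1/2$, $T\ge4L$ and $N\ge n\ge C(k+\kappa)$. For a suitable width $p=O(k+\kappa)$:*

- *Alternating DIET is streaming with $O((n+D)k\kappa^2)$ bits. Set $\mathcal J=n\,\iota(TV)$.*
- *The headless learner is streaming with $O(Dk\kappa^2)$ bits. Set $\mathcal J=NT\iota(V)$.*

*In either case, if $\mathcal J\ge CDL^2$, the expected risk is at most $CD/\mathcal J$.*

With $n=N$, Thm. 1 shows that alternating DIET is optimal up to a constant among learners with any amount of memory. Varying $n$ gives the whole trade-off.

**Corollary 1.** *Let $\rho\le1/2$, $T\ge4L$, $N\ge C(k+\kappa)$ and $M\ge CDk\kappa^3$. Then $c\,r\le\mathcal R^*\le C\kappa^4r$, where*
$$r=\min\left\{1,\ \frac{D}{NT\iota(V)+\min\{N,M/k\}\,\iota(TV)}\right\}.$$

Both proofs are in Appx. A.6.

**The head can outperform the second branch.** Give two learners $s$ views per instance in total, and let $g=\min\{s,1/\rho\}$. Under the conditions of Thm. 5, single-branch DIET has risk $O(D/(N\iota(s)))$, where $\iota(s)\asymp gs\rho^2$. For a two-branch learner with at most $Nk/g$ bits, Thm. 1 gives $\mathcal I=O(Ns\rho^2)$. For large $N$, its risk is therefore larger by a factor $\Omega(g)$. The head relates each view to many earlier ones, whereas the second branch relates it to one.

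## 6 Discussion

To benefit from instance identities in a growing dataset, SSL needs either a second branch or a state that grows with the dataset. In the content–style model, we determined the rate at which one replaces the other. We also showed that the $N\times k$ head has the right size, up to logarithmic factors. It can be quantized to a few bits per entry at little cost, but no hashing or sketching scheme can make it $o(Nk)$ and keep positive efficiency with one branch.

The results have limits. They assume black-box augmentations and one visit to each instance per epoch, so they do not cover sampling with replacement. They count network weights as memory, and a large network may itself play the role of the head. Thm. 2 leaves a gap at fixed $k/D$. Finally, the lower bounds apply to cross-entropy DIET trained with AdamW, but Thm. 5 concerns the squared loss with alternating updates.

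## References

- Barnes, Han, Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- Boucheron, Lugosi, Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- Brown, Bun, Smith. Strong memory lower bounds for learning natural models. *COLT*, 2022.
- Cao, Wu. On improving the algorithm-, model-, and data-efficiency of self-supervised learning. arXiv:2404.19289, 2024.
- Chen, Kornblith, Norouzi, Hinton. A simple framework for contrastive learning of visual representations. *ICML*, 2020.
- Dagan, Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.
- Davidson, Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Dudeja, Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, 2022.
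- Gan, Reizinger, Bizeul, Juhos, Ibrahim, Klindt, Balestriero, Brendel, Mirzasoleiman. Occam's razor for SSL: Memory-efficient parametric instance discrimination. *TMLR*, 2025.
- Gill, Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- Hadar, Liu, Polyanskiy, Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
- Han, Amari. Statistical inference under multiterminal data compression. *IEEE Trans. Inf. Theory*, 1998.
- HaoChen, Wei, Gaidon, Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- Hardt, Price. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.
- Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.
- Rahmani, Yassaee, Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953, 2025.
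- Reizinger et al. Cross-entropy is all you need to invert the data generating process. *ICLR*, 2025.
- von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.
- Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. *Ann. Inst. H. Poincaré Probab. Statist.*, 2022.
- Wu, Xiong, Yu, Lin. Unsupervised feature learning via non-parametric instance discrimination. *CVPR*, 2018.
- Wu, Zhuang, Mosse, Yamins, Goodman. On mutual information in contrastive learning for visual representations. arXiv:2005.13149, 2020.
- Wyner. The rate-distortion function for source coding with side information at the decoder II: General sources. *Information and Control*, 1978.
- Zhang, Berger. Estimation via compressed information. *IEEE Trans. Inf. Theory*, 1988.

# Supplementary Materials

## A Theoretical Analysis and Proofs

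### A.1 Technical Setup

Information is measured in nats, and $m=M\ln2$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. In the lower bounds we fix the learner's seed, and average over it at the end.

**Lemma 1** (Splitting over epochs). *Suppose $X_1,\dots,X_T$ are independent given a random variable $\mathcal G$. Let $\psi_t$ be a square-integrable vector function of $(\mathcal G,X_t)$ with $\mathbb E[\psi_t|\mathcal G]=0$. Let $\bar\psi_t$ be $\mathbb E[\psi_t\mid\mathcal G,F_t(s,X_t)]$ evaluated at $s=S_{t-1}$. Then*
$$\mathbb E\Big\|\mathbb E\Big[\sum_t\psi_t\,\Big|\,S_T\Big]\Big\|^2\le\sum_t\mathbb E\|\bar\psi_t\|^2 .$$

*Proof.* Given $\mathcal G$, the event $\{S_1=s_1,\dots,S_T=s_T\}$ is the intersection of the independent events $\{F_t(s_{t-1},X_t)=s_t\}$. Hence $\mathbb E[\psi_t|\mathcal G,S_1,\dots,S_T]=\bar\psi_t$. Also $\mathbb E[\bar\psi_t|\mathcal G,S_1,\dots,S_{t-1}]=0$, so the $\bar\psi_t$ are orthogonal. Jensen's inequality finishes the proof. $\square$

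**Lemma 2** (Choosing a state). *Suppose each of at most $e^m$ nonnegative variables $\phi_s$ satisfies $\mathbb E\phi_s^2\le a$ and $\mathbb P(\phi_s>\mathbb E\phi_s+u)\le e^{-u^2/(2v)}$ for all $u>0$. Then $\mathbb E\max_s\phi_s^2\le2a+4v(m+1)$.*

*Proof.* The variable $\max_s(\phi_s-\mathbb E\phi_s)_+^2$ exceeds $y$ with probability at most $\min\{1,e^{m-y/(2v)}\}$. Its mean is therefore at most $2v(m+1)$. Now use $\phi_s^2\le2a+2(\phi_s-\mathbb E\phi_s)_+^2$. $\square$

The next lemma produces the constant in Thm. 1.

**Lemma 3.** *Let $\Sigma\succ0$ and $0\preceq K\preceq I$ be random $d\times d$ matrices, and let $x,\tau>0$. Suppose $\mathbb E\operatorname{tr}\Sigma\le d$, $\mathbb E\ln\det\Sigma\ge-xd$, and $\operatorname{tr}K\le\tau xd$ almost surely. Then*
$$\mathbb E\operatorname{tr}\big((I-K)\Sigma\big)\ge d\big(1-c_\tau(1-e^{-x})\big).$$

*Proof.* By concavity, $\ln(1+\tau-u)\ge\ln(1+\tau)-u\ln(1+1/\tau)$ on $[0,1]$. Apply this to the eigenvalues of $K$, and put $\gamma=1+\tau\ln(1+1/\tau)$. The arithmetic–geometric mean inequality and Jensen's inequality give
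$$\tfrac1d\,\mathbb E\operatorname{tr}\big(((1+\tau)I-K)\Sigma\big)\ge\mathbb E\Big[\big(\det((1+\tau)I-K)\det\Sigma\big)^{1/d}\Big]\ge(1+\tau)e^{-\gamma x}.$$
Subtracting $\tau\,\mathbb E\operatorname{tr}\Sigma/d\le\tau$ leaves at least $1-(1+\tau)(1-e^{-\gamma x})$. Since $\gamma\ge1$, we have $1-e^{-\gamma x}\le\gamma(1-e^{-x})$. $\square$

### A.2 Proof of Thm. 1

We first reduce the risk to a Fisher information. We then bound each epoch's contribution, using the memory limit both at its start and at its end.

**Step 1: from encoders to subspaces.** Let $\tilde f$ be an orthonormal basis of the span of the centered coordinates of $f$. The matrix $\mathbb E[\tilde f(x)x^\top]$ has rank at most $k$ and norm at most $1$. Let $\hat P$ be a rank-$k$ orthogonal projector whose range contains its row space. This projector depends only on $f$. The probe error is
$$k-\|\mathbb E[\tilde f(x)x^\top]U\|_F^2\ge\ell:=k-\operatorname{tr}(\hat PUU^\top).$$
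Let $(u_1,\dots,u_D)$ be a Haar-distributed orthonormal basis and let $U=(u_1,\dots,u_k)$. It suffices to bound $r=D\,\mathbb E\ell/(k(D-k))$ from below.

**Step 2: from subspaces to scores.** For $\alpha\le k<\beta$, rotate the basis in the plane of $u_\alpha,u_\beta$, so that $\dot u_\alpha=u_\beta$ and $\dot u_\beta=-u_\alpha$. Let $\Psi_{\beta\alpha}$ be the score of all views for this rotation. Haar measure is invariant, so the derivative of $\mathbb E[u_\beta^\top\hat Pu_\alpha]$ vanishes. The densities are Gaussian and $\hat P$ is bounded, so we may differentiate under the integral:
$$\mathbb E[(u_\beta^\top\hat Pu_\alpha)\Psi_{\beta\alpha}]=\mathbb E[u_\alpha^\top\hat Pu_\alpha-u_\beta^\top\hat Pu_\beta].$$
Summed over $\alpha,\beta$, the right side is $k(D-k)-D\,\mathbb E\ell=k(D-k)(1-r)$. Moreover, $\sum_{\alpha,\beta}(u_\beta^\top\hat Pu_\alpha)^2\le\ell$. We will show that, for every fixed basis,
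$$\mathbb E\|\mathbb E[\Psi|S_T]\|_F^2\le k(D-k)\,\mathcal I.\tag{2}$$
Cauchy–Schwarz then gives $1-2r\le(1-r)^2\le r\mathcal I/D$, which is the theorem.

**Step 3: the score.** Fix the basis. For $s$ views of one instance, a content coordinate is a vector $a\sim\mathcal N(0,\Sigma_s)$, where $\Sigma_s=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$. A style coordinate is an independent vector $b\sim\mathcal N(0,I_s)$. Differentiating the log density gives the score $b^\top\Gamma_sa$, with $\Gamma_s=I-\Sigma_s^{-1}$. Furthermore,
$$\mathbb E\|\Gamma_sa\|^2=\operatorname{tr}\Sigma_s^{-1}-s=\iota(s).$$

Take $s=TV$ and $y=\Gamma_{TV}a$. Let $a_t,y_t\in\mathbb R^V$ be the parts belonging to epoch $t$. By symmetry, $\mathbb E\|y_t\|^2=\iota(TV)/T$. Since $\operatorname{Cov}(y_t,a_t)=\Sigma_V-I$, we have $\mathbb E[y_t|a_t]=\Gamma_Va_t$. Since $\Gamma_{TV}$ is a combination of $I$ and $\mathbf 1\mathbf 1^\top$, the residual is a multiple of $\mathbf 1$. Thus
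$$y_t=\Gamma_Va_t+\sigma e_t\mathbf 1/\sqrt V,\qquad\sigma^2=\iota(TV)/T-\iota(V),$$
where $e_t$ is standard Gaussian and independent of $a_t$. If $\sigma=0$, the terms involving $e_t$ below are absent.

Stack these quantities over instances and coordinates. This gives $A_t,Y_t\in\mathbb R^{NV\times k}$, $B_t\in\mathbb R^{NV\times(D-k)}$ and $E_t\in\mathbb R^{N\times k}$, with
$$\Psi=\sum_tB_t^\top Y_t,\qquad Y_t=\mathbb E[Y_t|A_t]+\sigma\Pi E_t.$$
Here $\Pi:\mathbb R^N\to\mathbb R^{NV}$ is a fixed isometry. The matrix $E_t$ is standard Gaussian and independent of $A_t$.

**Step 4: memory at the end of an epoch.** Apply Lemma 1 with $\mathcal G=(A_1,\dots,A_T)$, given which the $B_t$ are independent standard Gaussian matrices. Let $\bar B_t$ be $\mathbb E[B_t|A_t,F_t(s,X_t)]$ at $s=S_{t-1}$, and set
$$K_t=\frac{\mathbb E[\bar B_t\bar B_t^\top\mid\mathcal G,S_{t-1}]}{D-k}.$$
This matrix depends only on $(A_t,S_{t-1})$. Lemma 1 gives
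$$\mathbb E\|\mathbb E[\Psi|S_T]\|_F^2\le(D-k)\sum_t\mathbb E\operatorname{tr}(Y_t^\top K_tY_t).\tag{3}$$

Jensen's inequality gives $0\preceq K_t\preceq I$. A standard Gaussian vector conditioned on an event of probability $w$ has a mean of squared norm at most $2\ln(1/w)$. The variable $F_t(s,X_t)$ has entropy at most $m$ given $A_t$. Hence $\operatorname{tr}K_t\le2m/(D-k)$.

**Step 5: memory at the start of an epoch.** Let $d=Nk$, and let $\Sigma$ be the covariance of $\operatorname{vec}E_t$ given $(A_t,S_{t-1})$. Then $\mathbb E\operatorname{tr}\Sigma\le d$. Since $E_t$ is independent of $A_t$, we have $I(E_t;A_t,S_{t-1})\le m$. The Gaussian maximizes entropy at a given covariance, so $\mathbb E\ln\det\Sigma\ge-2m$.

Put $x=2m/d$, so that $e^{-x}=4^{-R}$. Put $K=I_k\otimes\Pi^\top K_t\Pi$. Step 4 gives $0\preceq K\preceq I$ and $\operatorname{tr}K\le\tau xd$. Conditioning on $(A_t,S_{t-1})$ and dropping the nonnegative contribution of the conditional mean of $Y_t$, we obtain
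$$\mathbb E\operatorname{tr}\big(Y_t^\top(I-K_t)Y_t\big)\ge\sigma^2\,\mathbb E\operatorname{tr}\big((I-K)\Sigma\big)\ge\sigma^2d(1-q).$$
The last inequality is Lemma 3 when $q<1$, and is trivial when $q=1$.

Since $\mathbb E\|Y_t\|_F^2=d(\iota(V)+\sigma^2)$, each summand in (3) is at most $d(\iota(V)+q\sigma^2)$. Summing over $t$ proves (2). $\square$

### A.3 Proof of Thm. 2

Thm. 1 bounds the iterated upper limit of the efficiency by $1-(1-q)/(1+(V-1)\rho)$. Since $q\le1$ and $q\le1-4^{-R}+c_\tau-1$, the upper bound follows.

For the lower bound we construct a learner, using the Gaussian Wyner–Ziv theorem (Wyner, 1978). It concerns i.i.d. jointly Gaussian pairs $(z_i,a_i)$ with $z_i$ scalar. For all $R',\varepsilon>0$, there are a block length $b$ and a code $\chi$ on $\mathbb R^b$ with at most $2^{bR'}$ values, with the following property. From $\chi(z_1,\dots,z_b)$ and $a_1,\dots,a_b$, the $z_i$ can be estimated with average squared error at most $4^{-R'}\operatorname{Var}(z_1|a_1)+\varepsilon$.

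**Step 1: the code.** Consider one content coordinate of one instance, with latent $z$ and views $a\in\mathbb R^V$ from one epoch. Then $\operatorname{Var}(z|a)=(1-\rho)/(1+(V-1)\rho)$. Define
$$y=\frac{\sqrt\rho\,z\mathbf 1-\rho a}{1-\rho},\qquad\text{so that}\quad\mathbb E\|y\|^2=\frac{V\rho}{1-\rho}.$$
For any further variable $\omega$,
$$\mathbb E\|\mathbb E[y|\omega,a]\|^2=\frac{V\rho}{1-\rho}\Big(1-\frac{\mathbb E\operatorname{Var}(z|\omega,a)}{1-\rho}\Big).\tag{4}$$

Fix $\varepsilon>0$ and take a Wyner–Ziv code with $R'<R$ close to $R$. At an arbitrarily small cost in error, we can make its decoder bounded. We can then change $\chi$ on a set of small measure so that it is almost everywhere continuous.

Estimate a block's latents by averaging their views over $T_1$ other epochs and dividing by $\sqrt\rho$, using $b_1$-bit accumulators. The estimate $\hat z$ converges to the block's latents in probability as $T_1$ and then $b_1$ grow. Hence $\omega=\chi(\hat z)$ equals their codeword with probability tending to one.

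Let $h\in\mathbb R^{bV}$ be the conditional expectation of the block's stacked vectors $y$, given $\omega$ and the block's current views. By (4), we can fix $R',b,T_1,b_1$, independently of $N$ and $T$, such that
$$\mathbb E\|h\|^2\ge b\,(\eta-\varepsilon)\frac{V\rho}{1-\rho}.\tag{5}$$

**Step 2: a preliminary estimate.** Set aside $\lceil N^{2/3}\rceil$ instances. Store one view of each in the first epoch, with $O(\log N)$ bits per coordinate. In the second epoch, form and store their symmetrized empirical cross-covariance, which estimates $\rho UU^\top$. Use its eigenvectors as coordinates from now on, ordered by decreasing eigenvalue.

By the Bernstein and Davis–Kahan inequalities, with probability $1-o(1/N)$ the content subspace is the column space of $\binom{I}{\Theta}$ with $\|\Theta\|\le N^{-0.3}$. The risk is bounded, so we may ignore the other event. The remaining instances are independent of this estimate. Call their first $k$ coordinates $A$ and the others $B$.

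**Step 3: filling the head.** Divide the remaining instances into blocks of size $b$. Divide the blocks into $g$ nearly equal groups, where $b_1/g<R-R'$. For each group in turn, spend $T_1$ epochs computing the codewords from $A$, separately for each of the $k$ coordinates, and then discard the accumulators.

This ends after $T_0=2+gT_1$ epochs. It uses at most $(R'+b_1/g)Nk+o(N)$ bits, which is below $M$ by a multiple of $N$.

**Step 4: using the head.** In each later epoch and for each block, compute the matrix $H_t\in\mathbb R^{bV\times k}$ whose columns are the functions $h$ of Step 1. A block contributes
$$\Phi=\sum_{t>T_0}B_t^\top H_t.$$
Accumulate only the sum of $\Phi$ over blocks. With $O(\log N)$ bits, rounding and overflow change the risk by $o(1/N)$. Let $\mu=(T-T_0)\mathbb E\|h\|^2$, and let $\hat\Theta$ be the average of $\Phi/\mu$ over blocks. Output the projection on the column space of $\binom{I}{\hat\Theta}$.

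**Step 5: the error.** After rotating the latents, we may take $U=\binom I\Theta(I+\Theta^\top\Theta)^{-1/2}$. The latents and views of a block then form a nondegenerate Gaussian family that is smooth in $\Theta$. Differentiating (1) shows that its score at $\Theta=0$ is $\Psi=\sum_tB_t^\top Y_t$, where $Y_t$ stacks the vectors $y$ of Step 1.

At $\Theta=0$, the $B_t$ are independent standard Gaussian matrices, independent of the latents and of $A$. Different content coordinates are independent and centered. Therefore
$$\mathbb E_0\Phi=0,\qquad\mathbb E_0\Phi_{\beta\alpha}^2=\mu,\qquad\mathbb E_0[\Phi_{\beta\alpha}\Psi_{\beta'\alpha'}]=\mu\,\delta_{\beta\beta'}\delta_{\alpha\alpha'}.$$
The statistic $\Phi$ has all moments at $\Theta=0$, and the likelihood ratio is smooth in $L^2$ near $0$. It follows that $\mathbb E_\Theta\Phi=\mu\Theta+O(\|\Theta\|^2)$ and $\mathbb E_\Theta\|\Phi\|_F^2=k(D-k)\mu+o(1)$.

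There are $(1-o(1))N/b$ independent blocks, so for fixed $T>T_0$,
$$\mathbb E\|\hat\Theta-\Theta\|_F^2\le(1+o(1))\frac{k(D-k)\,b}{N\mu}+O(N^{-1.2}).$$
The probe error of the output is the squared Frobenius norm of
$$(I-UU^\top)\tbinom{I}{\hat\Theta}(I+\hat\Theta^\top\hat\Theta)^{-1/2}=(I-UU^\top)\tbinom{0}{\hat\Theta-\Theta}(I+\hat\Theta^\top\hat\Theta)^{-1/2},$$
which is at most $\|\hat\Theta-\Theta\|_F^2$. All estimates are uniform in $U$. By (5), $\liminf_N\operatorname{Eff}\ge(1-T_0/T)(\eta-\varepsilon)$. Let $T\to\infty$ and then $\varepsilon\to0$. $\square$

### A.4 Proof of Thm. 3

Write $p=p_\theta$. For $\theta'$ near $\theta$, generate each view in two stages. With probability $1-c_0$, call it *revealed* and draw it from $(A_\theta-c_0p)/(1-c_0)$. Otherwise, call it *hidden* and draw it from $p+(A_{\theta'}-A_\theta)/c_0$. Both are probability laws, and their mixture is $A_{\theta'}$.

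At $\theta'=\theta$, the hidden views are i.i.d. from $p$ and independent of the latents. The score of this enlarged experiment is $(\Psi_1+\Psi_2)/c_0$, where
$$\Psi_1=\sum_{\text{hidden}}\nabla\ln p(x),\qquad\Psi_2=\sum_{\text{hidden}}g(z,x),\qquad g(z,x)=\frac{\nabla A_\theta(x|z)-\nabla p(x)}{p(x)}.$$
We have $\|g\|\le\gamma$, and $g$ has mean zero in each argument under $\pi\otimes p$. Also $\mathbb E\Psi_1\Psi_1^\top=c_0NTJ_1$.

The score of $S_T$ is the conditional expectation of this score. Since $(u+v)(u+v)^\top\preceq2uu^\top+2vv^\top$, it suffices to prove
$$\mathbb E\|\mathbb E[\Psi_2|S_T]\|^2\le30\gamma^2MT.$$

Apply Lemma 1, with $\mathcal G$ consisting of the latents, the revealed views and their positions. Fix an epoch $t$, and condition on its revealed views and their positions. The latents $z=(z_i)$ at its hidden positions remain i.i.d. For a fixed state $s$, the variable $F=F_t(s,X_t)$ is a function of the hidden views $(x_i)$. Define, with $z$ held fixed,
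$$\phi_s(z)^2=\mathbb E_x\Big\|\mathbb E_x\Big[\sum_ig(z_i,x_i)\,\Big|\,F\Big]\Big\|^2.$$
The contribution of epoch $t$ in Lemma 1 is at most $\mathbb E\max_s\phi_s^2$.

*Mean square.* Cross terms vanish on averaging over $z$. By Pinsker's inequality and independence of the $x_i$,
$$\mathbb E\phi_s^2\le\gamma^2\sum_i\mathbb E\|\mathbb P(x_i=\cdot\,|F)-p\|_1^2\le2\gamma^2\sum_iI(x_i;F)\le2\gamma^2m.$$

*Concentration.* By duality, $\phi_s(z)$ is the maximum of $\sum_i\mathbb E\langle u,g(z_i,x_i)\rangle$ over functions $u$ of $F$ with $\mathbb E\|u\|^2\le1$. Take a maximizer and put $u_i=\mathbb E[u|x_i]-\mathbb Eu$. These are orthogonal projections of $u$, so $\sum_i\mathbb E\|u_i\|^2\le1$. Changing $z_i$ lowers $\phi_s$ by at most $2\gamma(\mathbb E\|u_i\|^2)^{1/2}$. Hence
$$\sum_i\big(\phi_s-\inf_{z_i}\phi_s\big)^2\le4\gamma^2.$$
A function of independent variables for which this sum is at most $v$ has the upper tail required in Lemma 2 (Boucheron et al., 2013, Thm. 6.7).

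Lemma 2, with $a=2\gamma^2m$ and $v=4\gamma^2$, bounds each epoch's contribution by $\gamma^2(20m+16)\le30\gamma^2M$. $\square$

### A.5 Proof of Thm. 4

**Upper bounds.** Two views agree in the sign of coordinate $j$ with probability $\frac12+\frac1\pi\arcsin(r_j^2)$. This is larger at $j^*$ by at least $\delta/(2\pi)$. By Hoeffding's inequality, $D$ agreement counters identify $j^*$. A single-branch learner fills the same counters by storing $\Theta(\min\{M,ND\})$ signs in one epoch and comparing them in the next.

**Lower bound, Step 1: removing the common correlation.** Let $\mathbb Q_j$ be the model with $j^*=j$, and let $\mathbb P$ be the model with every $r_j=1/2$. Let $Z\in\mathbb R^{N\times D}$ hold the latents. Take independent standard Gaussian matrices $Z_t'$ of the same size, and put
$$W_t=\frac{Z+Z_t'}{\sqrt2},\qquad Y_t=\frac{Z-Z_t'}{\sqrt2},\qquad X_t=\frac{W_t+X_t'}{\sqrt2}.$$
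Under $\mathbb P$, the matrix $X_t'$ is fresh standard Gaussian noise. Under $\mathbb Q_j$, its column $j$ is instead drawn from $\mathcal N(\delta Y_{t,j},(1-\delta^2)I)$. Comparing covariances shows that $X_t$ has the required law in both cases. The matrices $W_t$ and $Y_t$ are independent and standard Gaussian. The variable $\mathcal G=(Z,Z_1',\dots,Z_T')$ has the same law in every model.

**Step 2: one epoch.** Fix $t$, $W_t$ and a state $s$, and let $F=F_t(s,X_t)$. Let $h_{t,j}(s)$ be the Hellinger distance $\|\sqrt\mu-\sqrt{\mu'}\|_2$ between the laws of $F$ given $\mathcal G$ under $\mathbb P$ and under $\mathbb Q_j$. It is a function of the column $Y_{t,j}$.

We use the Gaussian strong data processing inequality (see Hadar et al., 2019, § 3.2). If $(x,y)$ are vectors of i.i.d. standard Gaussian pairs with correlation $\delta$, and $F-x-y$ is a Markov chain, then $I(F;y)\le\delta^2I(F;x)$.

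Averaging the $\mathbb Q_j$-law of $X_t'$ over $Y_{t,j}$ gives its $\mathbb P$-law. Squared Hellinger distance is at most relative entropy, so
$$\sum_j\mathbb Eh_{t,j}(s)^2\le\sum_jI_{\mathbb Q_j}(F;Y_{t,j})\le\delta^2\sum_jI_{\mathbb P}(F;X'_{t,j})\le\delta^2m.$$

Now replace $Y_{t,j}=y$ by $y'$. By the triangle inequality and data processing, the squared change in $h_{t,j}(s)$ is at most the Gaussian relative entropy
$$\frac{\delta^2\|y-y'\|^2}{2(1-\delta^2)}\le\delta^2\|y-y'\|^2.$$
Thus $\phi_s=(\sum_jh_{t,j}(s)^2)^{1/2}$ is $\delta$-Lipschitz in $Y_t$. Gaussian concentration and Lemma 2 give $\mathbb E\max_s\phi_s^2\le\delta^2(6m+4)\le9\delta^2M$. With $\Lambda_j=\sum_th_{t,j}(S_{t-1})^2$, we obtain
$$\sum_j\mathbb E_{\mathbb P}\Lambda_j\le9\delta^2MT.$$

**Step 3: all epochs.** Given $\mathcal G$, the states form a Markov chain. Define $\mathbb Q_j'$ to follow the transitions of $\mathbb Q_j$ while the partial sum of $\Lambda_j$, including the current term, is at most $1/16$. Afterwards it follows those of $\mathbb P$.

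Two transitions at distance $h$ have affinity $\sum\sqrt{\mu\mu'}=1-h^2/2$. By backward induction, $\mathbb P$ and $\mathbb Q_j'$ have affinity at least $1-1/32$. Their total variation distance is therefore at most $1/4$. Since $\mathbb Q_j'$ and $\mathbb Q_j$ agree on $\{\Lambda_j\le1/16\}$, Markov's inequality gives
$$\mathbb Q_j(\text{output}=j)\le\mathbb P(\text{output}=j)+16\,\mathbb E_{\mathbb P}\Lambda_j+\tfrac14 .$$
Averaging over $j$ yields $\frac34\le\frac1D+144\,\delta^2MT/D+\frac14$. As $D\ge4$, we conclude that $MT\ge D/(576\,\delta^2)$. $\square$

### A.6 Proof of Thm. 5 and Corollary 1

Let $Q=NTVD$ and $p=\min\{D,C_0(k+\kappa)\}$, where $C_0$ is a large integer constant. We may assume $n\ge C_0(k+\kappa)$. Since $\mathcal J\le NTV$ and the risk is bounded, events of probability $O(1/Q)$ can be ignored.

We use a standard bound (Davidson & Szarek, 2001). For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie in $\sqrt a\pm(\sqrt b+u)$, except with probability $2e^{-u^2/2}$.

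**Step 1: one round.** Up to a positive scalar, both learners compute
$$G=\frac{X'^\top XW}{\bar n},\qquad X=ZU^\top+\frac{\Xi}{\sqrt\lambda},\qquad X'=ZU^\top+\frac{\Xi'}{\sqrt\lambda}.$$
Here $Z$ has $\bar n$ rows, and the rows of $\Xi,\Xi'$ are fresh independent draws from $\mathcal N(0,I-\rho UU^\top)$. For alternating DIET, $\bar n=n$ and $\lambda=T'V\rho$. For the headless learner, $\bar n=NT'$, $\lambda=\lfloor V/2\rfloor\rho$, and $Z$ repeats each latent $T'$ times.

Outside an ignorable event, $\hat C=Z^\top Z/\bar n$ satisfies $\frac12I\preceq\hat C\preceq2I$. Condition on such latents. Then
$$G=U\hat CU^\top W+\Delta,\qquad\Delta=\frac{UZ^\top\Xi W+\Xi'^\top XW}{\bar n\sqrt\lambda}.$$

Put $\nu=(\lambda^{-1/2}+\lambda^{-1})/\sqrt{\bar n}$. Since $\bar n\ge p$, the Gaussian bound gives $\|XW\|\le C\sqrt{\bar n}(1+\lambda^{-1/2})$ and $\|Z^\top\Xi W\|\le C\sqrt{\bar np}$. Conditionally on $XW$, it gives $\|\Xi'^\top XW\|\le C\sqrt D\|XW\|$ and $\|U^\top\Xi'^\top XW\|\le C\sqrt p\|XW\|$. Hence, except with probability $Ce^{-p/2}$,
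$$\|\Delta\|\le C\sqrt D\,\nu,\qquad\|U^\top\Delta\|\le C\sqrt p\,\nu.\tag{6}$$
Integrating the same tails gives $\mathbb E\|\Delta\|^2\le CD\nu^2$.

For $s\ge2$ and $\rho\le1/2$, we have $\iota(s)\asymp(s\rho)^2/(1+s\rho)$. Therefore $\nu^2\le C/\mathcal J$ in the last round, and $\nu^2\le CL^2/\mathcal J$ in the others. By hypothesis, $\sqrt D\,\nu$ is always below a small constant of our choice.

**Step 2: the first $L$ rounds.** Let $\sigma$ be the $k$-th singular value of $U^\top W$. We claim that $\sigma\ge1/2$ after $L$ rounds. If $p=D$, then $\sigma=1$. Otherwise $p=C_0(k+\kappa)$, and we may assume (6) in every round.

Initially, $\sigma$ is distributed as the least singular value of the top $p$ rows of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, for a standard Gaussian $D\times k$ matrix $\Gamma$. The Gaussian bound with $u=\sqrt p/4$ gives $\sigma^{-2}\le9D/p$ outside an ignorable event.

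Suppose $\sigma^{-2}\le9D/p$ before a round. By (6), $\|\Delta\|\le1/8$ and $\|U^\top\Delta\|\le\sigma/4$. So the $k$-th singular value of $U^\top G$ is at least $\sigma/4$. For each unit $v\in\mathbb R^k$, choose $w$ with $U^\top Gw=v$ and $\|w\|\le4/\sigma$. Then $Gw$ equals $Uv$ plus a style vector of norm at most $1/(2\sigma)$. The next value $\sigma_+$ therefore satisfies
$$\sigma_+^{-2}\le1+\tfrac14\sigma^{-2}.$$
This preserves the bound $9D/p$. After $L$ rounds, $\sigma^{-2}\le\frac43+9/(pD)\le4$, as claimed.

**Step 3: the last round.** The matrix $G-\Delta$ has the column space of $U$, and its $k$-th singular value is at least $1/4$. Let $\hat P$ be the output projector. By Weyl's inequality, $\|(I-\hat P)G\|\le\|\Delta\|$. Thus
$$\tfrac14\|(I-\hat P)U\|\le\|(I-\hat P)(G-\Delta)\|\le2\|\Delta\|.$$
The risk is at most $128\|\Delta\|^2$, whose expectation is at most $CD/\mathcal J$.

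**Step 4: finite precision.** The condition $\mathcal J\ge D$ implies $\rho\ge1/Q$. By Markov's inequality, all views have norm at most $Q^2$, except with probability $Q^{-3}$.

Round $H$ and $G$ to multiples of $Q^{-20}$ after each update. On the event above, each entry needs $O(\kappa)$ bits. For a given $W$, rounding changes the normalized $G$ by at most $Q^{-1}\le\nu$ in norm. This error can be included in $\Delta$ without affecting Steps 1–3. The learner stores the current $G$, the previous $G$ and, for DIET, the head. It recomputes $W$ from the previous $G$ or the seed. Since $p=O(k\kappa)$, the memory bounds follow. $\square$

**Proof of Corollary 1.** The lower bound is Thm. 1 with $q\le\min\{1,5R\}$. For the upper bound, take $n=\min\{N,\lfloor M/(C'k\kappa^2)\rfloor\}$ with a suitable constant $C'$. Run whichever available learner has the larger $\mathcal J$. That value is at least $c/\kappa^2$ times the denominator in the definition of $r$. If $\mathcal J\ge CDL^2$, apply Thm. 5. Otherwise $\kappa^4r\ge c$, and the trivial bound of $2$ on the risk suffices. $\square$

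## B Extended Related Works

Theory for DIET has concentrated on its minimizers, through equivalence with pairwise losses (Gan et al., 2025) or identifiability of latents (Reizinger et al., 2025). Memory lower bounds are known for detecting correlated coordinates (Dagan & Shamir, 2018), for supervised prediction (Brown et al., 2022) and for tensor PCA (Dudeja & Hsu, 2022). In those problems, individual samples depend on the unknown parameter. In model (1) they do not, and the necessary memory grows with the number of instances even at fixed dimension.

Estimation from correlated sources compressed at a fixed rate goes back to Zhang & Berger (1988) and is surveyed by Han & Amari (1998). Barnes et al. (2020) bound the Fisher information in quantized independent samples, and the trace bound in Step 4 of Appx. A.2 is of their type. The additional step here is to combine that bound on the outgoing state with an entropy bound on the incoming state. This gives a bound that adds over correlated epochs and keeps the sharp constant.

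Several other ingredients are borrowed. Step 2 of Appx. A.2 is a van Trees argument (Gill & Levit, 1995), in the invariant setting studied for subspaces by Wahl (2022). Hadar et al. (2019) use side information to shorten messages for correlation estimation. They also remove a background correlation by revealing shared randomness, an idea we adapt in Appx. A.4 and A.5. The last step of Appx. A.5 is related to the Hellinger chain inequality of Jayram (2009). Appx. A.6 follows the approach of the noisy power method (Hardt & Price, 2014).
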